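\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,text={16.5cm,25.2cm},centering]{geometry}
\usepackage[compact,small]{titlesec}
\usepackage{parskip}

\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}_n}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\reach}{reach}
\DeclareMathOperator{\Tan}{Tan}

\begin{document}

\begin{center}
\Large\bf When can the reach be estimated universally?
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An estimator of the reach is universally consistent on a class of sets if it converges under every distribution whose support belongs to the class. We find all the diffeomorphism-invariant classes of compact connected sets of positive reach on which such an estimator exists. They are the class of arcs and the classes of closed manifolds in which no member contains another. On every other class, not even a positive lower bound for the reach can be learned. For closed $m$-manifolds we give an estimator with no tuning parameter, based on an exact formula for the reach in terms of $m+2$ points. We also prove the conjecture of Cholaquidis, Fraiman and Moreno that convergence can be arbitrarily slow, and show that a Denjoy--Carleman class of manifolds has a rate valid for all densities if and only if it is quasianalytic.
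\end{abstract}

\section{Introduction}

The reach of a closed set $M\subset\R^d$, introduced by Federer \cite{fed}, is the supremum of the $r$ such that every point at distance less than $r$ from $M$ has exactly one nearest point in $M$. It controls both the curvature of the set and the width of its bottlenecks. Convex sets and compact smooth manifolds, with or without boundary, have positive reach, and so do many sets of mixed dimension; see \cite{lyt}.

In set estimation and manifold learning, $M$ is the support of a distribution $P$, and we observe an iid sample $\X=\{X_1,\dots,X_n\}$ from $P$. The set itself can be recovered whatever $P$ is, a line of work that goes back to Devroye and Wise \cite{dw}. Indeed, for compact $M$ the Hausdorff distance $\delta_n=d_H(\X,M)$ always tends to zero. Guarantees for finer features, such as homology \cite{nsw}, usually presuppose a lower bound on the reach. It is therefore natural to ask whether the reach can also be learned without assumptions on $P$.

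The first estimator for manifolds \cite{akc} uses the tangent spaces at the sample points. This requirement was removed in \cite{bhhs}, and rates that are minimax up to logarithms were obtained in \cite{abl}. These results concern closed manifolds of class at least $\C^3$ and densities bounded away from zero. Cholaquidis, Fraiman and Moreno \cite{cfm} posed the problem of universal consistency, with positivity of the reach as the only hypothesis on a connected set. They proposed an estimator built on a neighbourhood graph, whose radius $\eps_n\to0$ has to satisfy $\delta_n/\eps_n^3\to0$. Cotsakis \cite{cot} treats arbitrary compact sets, given an upper bound on $\delta_n$. However, $\delta_n$ is not observed, and it may tend to zero as slowly as one likes. The existing data-driven choice of scale \cite{div} again relies on bounds on the density. Thus these results leave open whether a single function of the sample can work for all $P$.

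We answer this question for every class of compact connected sets of positive reach that is invariant under $\C^{1,1}$ diffeomorphisms of $\R^d$. Such a class expresses qualitative prior knowledge, for instance that $M$ is a closed surface, or a solid without holes. Our main result, Theorem \ref{main}, is the following.
\begin{quote}
\emph{A universally consistent estimator exists if and only if the class consists of arcs, or consists of closed manifolds none of which contains another.}
\end{quote}
In particular, positive reach is not enough, even for smooth planar domains. For closed manifolds of known dimension, on the other hand, nothing else is needed, not even positive reach.

The positive part rests on a new formula for the reach, given in Section \ref{geo}. In Section \ref{est} we derive the estimator, together with a version computable in quadratic time, and show that on a closed manifold $\delta_n$ itself can be estimated. Section \ref{non} contains the classification and its analogue for distributions with a density. In Section \ref{rates} we prove the conjecture on arbitrarily slow rates made in the concluding remarks of \cite{cfm}, and determine how much smoothness restores a rate. The longer proofs are in the Appendix.

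\section{Main definitions and geometric results}\label{geo}

Throughout, $d\ge2$ and $M\subset\R^d$ is compact. We write $\B(x,t)$ for the closed ball, $d(x,A)$ for the distance to a set, $B(A,t)=\{x:d(x,A)\le t\}$, and $d_M$ for the geodesic distance in $M$. The tangent cone at $x$ is $\Tan(M,x)$. When it is a linear subspace, we denote it by $T_x$ and the orthogonal projection onto it by $\pi_x$. For subspaces $T,T'$ of equal dimension, with projections $\pi,\pi'$, recall that $\|\pi-\pi'\|=\max\{d(v,T'):v\in T,\|v\|=1\}$.

A \emph{closed $m$-manifold}, $1\le m<d$, is a compact subset of $\R^d$ locally homeomorphic to $\R^m$. No smoothness is implied. An \emph{arc} is the image of $[0,1]$ under a $\C^{1,1}$ embedding. A \emph{deformation} is a $\C^{1,1}$ diffeomorphism of $\R^d$ that is the identity outside a compact set. We use the following known facts.

\begin{itemize}
\item[(R1)] \cite[Theorem 4.18]{fed}. We have
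\[
\frac1{\reach(M)}=\sup_{x\ne y\in M}k_M(x,y),\qquad k_M(x,y)=\frac{2\,d(y-x,\Tan(M,x))}{\|y-x\|^2}.
\]
\item[(R2)] \cite[4.8, 4.13, 4.15, 4.19]{fed}. The inequality $\reach\ge r$ passes to Hausdorff limits. Deformations preserve positive reach. If $\reach(M)>0$, the tangent cones are convex and their largest dimension is the topological dimension of $M$.
\item[(R3)] \cite[Theorem 1, Lemma 1, Corollary 1]{blw}. The reach is the supremum of the $r>0$ such that, for all $a,b\in M$,
\begin{equation}\label{metric}
\|a-b\|<2r\ \Longrightarrow\ d_M(a,b)\le2r\arcsin\frac{\|a-b\|}{2r}.
\end{equation}
Moreover, $d(\frac{a+b}2,M)\le\|a-b\|^2/(4\reach(M))$, and $M\cap\B(x,t)$ is connected whenever $t<\reach(M)$.
\item[(R4)] \cite[Theorems 1.1 and 1.2]{lyt}. Let $M$ be connected, of positive reach and of dimension $m\ge1$. Either $M$ is a closed $\C^{1,1}$ submanifold, or there are a closed convex set $K\subset\R^m\times\{0\}$ of dimension $m$, an open set $O\subset\R^d$ meeting its relative boundary, and a $\C^{1,1}$ diffeomorphism $\Psi$ from $O$ onto an open subset of $\R^d$, such that $\Psi(K\cap O)=M\cap\Psi(O)$. If $m=1$, then $M$ is a closed curve or an arc.
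\end{itemize}

Formulas (R1) and (R3) involve tangent cones or geodesics, which cannot be read from finitely many points. We now give one that involves only points. For $y\ne x$, put
\[
z_x(y)=\frac{2(y-x)}{\|y-x\|^2}.
\]
Then $k_M(x,y)=d(z_x(y),\Tan(M,x))$, and for every $w\in\R^d$,
\begin{equation}\label{inv}
\|y-x-w\|^2-\|w\|^2=\|y-x\|^2\big(1-\ip{w}{z_x(y)}\big).
\end{equation}

\begin{defn}
Let $x,y_0,\dots,y_m$ be affinely independent. Their \emph{reflected circumradius} $R(x;y_0,\dots,y_m)$ is the largest circumradius of the simplices with vertices
\[
x,\quad x+\sigma_0(y_0-x),\quad\dots,\quad x+\sigma_m(y_m-x),\qquad\sigma\in\{-1,1\}^{m+1}.
\]
For dependent points we put $R=\infty$. For $A\subset\R^d$, let $\rho_m(A)$ be the infimum of $R$ over all $(m+2)$-tuples in $A$.
\end{defn}

Let $z_i=z_x(y_i)$, let $V$ be their span and $G$ their Gram matrix. By \eqref{inv}, the circumcentre of the simplex with signs $\sigma$ is $x+w$, where $w\in V$ solves $\ip w{z_i}=\sigma_i$. These vectors $w$ are the vertices of a parallelepiped, so
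\begin{equation}\label{R}
R=\max\{\|w\|:w\in V,\ |\ip w{z_i}|\le1\text{ for }0\le i\le m\}=\max_\sigma\sqrt{\sigma^\top G^{-1}\sigma}.
\end{equation}
In particular, $R$ is continuous at independent tuples and homogeneous of degree one.

\begin{teo}\label{formula}
\emph{(i)} If $M$ has positive reach and dimension at most $m$, then $\reach(M)\le\rho_m(M)$.

\emph{(ii)} If $M$ is any closed $m$-manifold, then $\reach(M)=\rho_m(M)$.
\end{teo}

\begin{rem}
For closed curves, Gonzalez and Maddocks \cite{gm} expressed the reach as the infimum of the circumradii of triples. The direct analogue fails for surfaces, since the circumradius of four points on a smooth surface can be arbitrarily small; see \cite{sv}. The multipoint curvatures used instead, such as that of \cite{sv}, give regularity estimates. We do not know of an earlier one that gives the reach exactly.
\end{rem}

\section{Reach estimation}\label{est}

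If $M$ is known to be a closed $m$-manifold, we estimate its reach by
\[
\hat r_n=\rho_m(\X).
\]
With probability one, an iid sequence is dense in the support of its distribution. Theorem \ref{formula} and the continuity of $R$ then give the following.

\begin{cor}\label{univ}
For every distribution whose support $M$ is a closed $m$-manifold, $\hat r_n$ decreases to $\reach(M)$ almost surely. This includes the case $\reach(M)=0$.
\end{cor}

It is not necessary to examine all the tuples. For each $x\in\X$, choose $y_1,\dots,y_m\in\X\setminus\{x\}$ successively, so that $z_x(y_i)$ is as far as possible from the span of $z_x(y_1),\dots,z_x(y_{i-1})$. This is Gram--Schmidt orthogonalization with pivoting. Let $\hat T_x$ be the span of the $m$ chosen vectors, and put
\begin{align*}
\tilde r_n&=\min_{x,y\in\X}R(x;y,y_1,\dots,y_m),\\
\hat\delta_n&=\max_{x\in\X}\ \sup\{\|v\|:v\in\hat T_x,\ d(x+v,\X)=\|v\|\}.
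\end{align*}
For fixed $m$, computing $\tilde r_n$ takes $O(n^2d)$ operations. The statistic $\hat\delta_n$ is the largest radius of a tangential Voronoi cell. Such cells are familiar in surface reconstruction, where they serve to detect undersampling and to build triangulations; see \cite{dg,bg}.

\begin{teo}\label{finite}
There are $c,C>0$, depending only on $m$, with the following property. Let $M$ be a closed $m$-manifold with reach $r_0>0$, and let $\X\subset M$ be any finite set with $\delta_n\le cr_0$. Then $r_0\le\hat r_n\le\tilde r_n$,
\begin{equation}\label{bound}
\frac1{\tilde r_n}\ge k_M(a,b)-\frac{C\delta_n}{r_0\|a-b\|}\quad\text{for all }a\ne b\in M,
\end{equation}
and
\begin{equation}\label{delta}
|\hat\delta_n-\delta_n|\le C\delta_n^2/r_0.
\end{equation}
\end{teo}

\begin{rem}
By (R1), $\tilde r_n\to r_0$ whenever $\delta_n\to0$. If the supremum in (R1) is attained, as happens at a bottleneck, the error is $O(\delta_n)$. If it is not attained and $M$ is $\C^3$, then $1/r_0$ is the norm of the second fundamental form at some point $a$. By Taylor's formula there are points $b$ at any small distance $h$ from $a$ with $k_M(a,b)\ge1/r_0-O(h)$, so the error is $O(\delta_n^{1/2})$. The rates of \cite{abl} are faster under the assumptions on the density made there.
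\end{rem}

\begin{rem}
By \eqref{delta}, $\hat\delta_n/\delta_n\to1$ almost surely under every distribution with support $M$. This supplies the quantity that the methods of \cite{cfm,cot} take as known. As another example, for smooth $M$ the union of the open balls of radius $3\hat\delta_n$ around the sample eventually has the homotopy type of $M$, by \cite[Proposition 3.1]{nsw}.
\end{rem}

Arcs need a different estimator, because $R$ does not detect the gap between the two ends. We follow the plug-in idea of \cite{cfm}, with a Euclidean minimum spanning tree in place of the neighbourhood graph. That this tree orders a dense sample of an arc is known from \cite{fg}. Let $d_n$ be the distance along the tree, and let $\check r_n$ be the supremum of the $r$ for which \eqref{metric} holds for all $a,b\in\X$, with $d_n$ in place of $d_M$.

\begin{prop}\label{arcs}
For every distribution whose support $M$ is an arc, $\check r_n\to\reach(M)$ almost surely.
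\end{prop}

\section{Non-estimability}\label{non}

An \emph{estimator} is a sequence of Borel functions $\tau_n=\tau_n(X_1,\dots,X_n)$ with values in $[0,\infty]$. It is shown in \cite{cfm} that no estimator can decide whether the reach is zero. Here positivity of the reach is granted, and we ask whether its value can be found.

\begin{defn}
A \emph{model} is a nonempty class $\M$ of compact connected subsets of $\R^d$, each with positive reach and more than one point, such that $\phi(M)\in\M$ for every $M\in\M$ and every deformation $\phi$.
\end{defn}

\begin{teo}\label{main}
For a model $\M$, the following are equivalent.
\begin{itemize}
\item[(a)] There is an estimator such that $\tau_n\to\reach(M)$ almost surely, for every $M\in\M$ and every $P$ with support $M$.
\item[(b)] There is an estimator such that, for all such $M$ and $P$, there is $c_P>0$ with $P^n(c_P\le\tau_n\le\reach(M))\to1$.
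\item[(c)] Either all members of $\M$ are arcs, or all are closed manifolds and none is a proper subset of another.
\end{itemize}
\end{teo}

Consistency in probability is also equivalent to these conditions: it follows from (a), and it gives (b) on replacing $\tau_n$ by $\min(\tau_n/2,1)$. If singular distributions are excluded, the dimension can be learned, but the obstruction caused by a boundary remains.

\begin{teo}\label{dens}
Let $\M$ be a model consisting of $\C^{1,1}$ manifolds, with or without boundary. Consider only those $P$ that have a density with respect to the volume measure of their support. Then \emph{(a)} and \emph{(b)} are both equivalent to
\begin{itemize}
\item[(c$'$)] Every member of $\M$ is an arc or a closed manifold, and $\M$ does not contain both an arc and a closed curve.
\end{itemize}
\end{teo}

For example, no estimator is consistent for all Lebesgue densities whose support is a deformed ball, and the proof uses only $\C^\infty$ domains in this case. The deformed circles and $2$-spheres in $\R^3$ together satisfy (c$'$) but not (c). The deformed copies of a $3$-sphere and of a smooth projective plane in $\R^4$ together satisfy (c), although their dimensions differ.

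The necessity of (c) and (c$'$) combines two lemmas. The first is a category argument in the tradition of \cite{ls,fm}, which is also the tool used in \cite{cfm}; see \cite{don} for related limits on two-sided inference. The part played by inclusions between members has a counterpart in Angluin's theory of learning from positive examples \cite{ang}.

\begin{lem}\label{baire}
Let $\mathcal Q$ be a convex set of probability measures on $M$, closed in total variation and containing a measure with support $M$. Suppose that for each $\eps>0$ the measures $Q\in\mathcal Q$ with $Q^n(\tau_n<\eps)\to1$ are dense in $\mathcal Q$. Then, for all $P$ in a dense $G_\delta$ subset of $\mathcal Q$, the support of $P$ is $M$ and a subsequence of $\tau_n$ tends to zero in probability.
\end{lem}

\begin{proof}
Let $\mathcal O_k$ be the set of $P\in\mathcal Q$ such that $P^n(\tau_n<1/k)>1-1/k$ for some $n\ge k$. It is open, because $\|P^n-Q^n\|_{TV}\le n\|P-Q\|_{TV}$, and it is dense by hypothesis. For each nonempty $U$ in a countable base of $M$, the set $\{P:P(U)>0\}$ is open, and it is dense by convexity. Since $\mathcal Q$ is complete, Baire's theorem applies to the intersection of all these sets.
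\end{proof}

The second lemma, proved in the Appendix, finds members of small reach that fill almost all of a given member.

\begin{lem}\label{inside}
Let $\M$ be a model and $M\in\M$.
\begin{itemize}
\item[(i)] Suppose that $M$ is neither an arc nor a closed manifold, or that $M$ is a closed curve and $\M$ contains an arc. Then infinitely many $x\in M$ have the following property. For each $\eps>0$ there is $N\in\M$, of the same dimension as $M$, with $M\setminus\B(x,\eps)\subset N\subset M$ and $\reach(N)<\eps$.
\item[(ii)] Suppose that $M$ is a closed manifold of dimension at least two, and that $\M$ contains either an arc or a closed manifold that is a proper subset of $M$. Then for each finite $F\subset M$ and each $\eps>0$ there is $N\in\M$ with $F\subset N\subset M$ and $\reach(N)<\eps$.
\end{itemize}
\end{lem}

\begin{proof}[Proof of necessity in Theorems \ref{main} and \ref{dens}]
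We have seen that (a) implies (b). Let $\tau_n$ satisfy (b).

If (c) fails, some $M\in\M$ satisfies the hypothesis of (i) or of (ii) in Lemma \ref{inside}. In case (i) we can choose $x\notin F$, so the conclusion of (ii) holds in both cases. Let $\mathcal Q$ consist of the purely atomic probability measures on $M$. Those with finite support are dense in it. Given one of them, $Q_0$, with support $F$, take $N$ as in (ii) and an atomic $Q_1$ with support $N$. For $0<t<1$, the measure $Q=(1-t)Q_0+tQ_1$ has support $N$, so $Q^n(\tau_n<\eps)\to1$ by (b). Letting $t\to0$ verifies the hypothesis of Lemma \ref{baire}, whose conclusion contradicts the lower bound in (b).

If (c$'$) fails, some $M\in\M$ satisfies the hypothesis of (i). Let $\mu$ be its normalized volume and $\mathcal Q=\{P:P\ll\mu\}$. Fix $x$ as in (i), and let $N_t$ be the set obtained for $\eps=t$. For $P\in\mathcal Q$, the measure $(1-t)P(\cdot\,|N_t)+t\mu(\cdot\,|N_t)$ has support $N_t$, has a density on it, and tends to $P$ as $t\to0$. Again Lemma \ref{baire} contradicts (b).
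\end{proof}

The sufficiency of (c) and (c$'$) is proved in the Appendix.

\section{Rates of convergence}\label{rates}

It was conjectured in \cite{cfm} that any consistent estimator converges more slowly than any prescribed rate on some set of positive reach. This is true, even for uniform distributions on $\C^2$ sets. The proof is a diagonal construction of the kind used for densities in \cite{dev}.

\begin{teo}\label{slow}
Let $\beta_n\to0$ be positive and let $1\le m<d$. Suppose that $\tau_n$ is consistent in probability for the uniform distribution on each connected closed $m$-manifold of class $\C^\infty$. Then there is such a manifold $M$, of class $\C^2$, for whose uniform distribution
\[
\frac{\tau_n-\reach(M)}{\beta_n}\longrightarrow\infty\quad\text{in probability along a subsequence.}
\]
The same holds with closed manifolds replaced by compact connected domains of $\R^d$, with $\C^\infty$ and $\C^2$ boundary respectively.
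\end{teo}

\begin{rem}
A $\C^2$ domain is standard for its uniform distribution, in the sense used in \cite{cfm}. Hence the rate stated in Theorem 2 and Corollary 1 of \cite{cfm} cannot hold without more regularity. The proof given there examines only pairs of points at distance at least $2r_0(1-\eps_n)$, where $r_0$ is the reach. In our examples the reach is decided at arbitrarily small scales.
\end{rem}

We now ask how much smoothness yields a rate that is valid for all densities. Let $(L_k)_{k\ge0}$ be nondecreasing and logarithmically convex, with $L_0=1$ and $\sup_{k\ge1}(L_{k+1}/L_k)^{1/k}<\infty$. The Denjoy--Carleman class $\C^L$ consists of the smooth functions that locally satisfy $\|D^kf\|\le C^{k+1}k!\,L_k$ for some $C$ and all $k$. It is closed under differentiation and composition, and the implicit function theorem holds in it; see \cite{bm}. It is \emph{quasianalytic} if a member with zero Taylor series at a point vanishes near that point. By the Denjoy--Carleman theorem, this happens exactly when
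\[
\sum_{k\ge1}\frac{L_{k-1}}{kL_k}=\infty.
\]
Fix $1\le m<d$. Let $\mathcal P_L$ be the set of distributions whose support $M$ is a connected closed $m$-manifold of class $\C^L$, and which have a density on $M$.

\begin{teo}\label{qa}
\emph{(i)} If $\C^L$ is quasianalytic, there are an estimator and a sequence $\beta_n\to0$ such that, for every $P\in\mathcal P_L$, almost surely $|\tau_n-\reach(M)|\le\beta_n$ for all large $n$.

\emph{(ii)} Otherwise, for every estimator and every positive sequence $\beta_n\to0$, there is $P\in\mathcal P_L$ for which $\tau_n-\reach(M)$ is not $O_P(\beta_n)$.
\end{teo}

Thus analytic manifolds have a rate common to all densities, although $\delta_n$ has none. Manifolds of class $\C^\infty$, or of a Gevrey class of order greater than one, do not.

\section{Concluding remarks}

When nothing is assumed about the distribution, an empty region may be a hole in the set or a region of very low probability. For a closed manifold of known dimension, the sample eventually resolves this ambiguity, and it even reveals its own covering radius. Theorem \ref{main} shows that, apart from arcs, a boundary or an inclusion between two admissible sets makes the ambiguity permanent. For solids, therefore, an assumption such as standardness is needed for consistency itself, and not only for rates.

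Our classification concerns connected sets and noiseless samples, as in \cite{cfm}, although Theorems \ref{formula} and \ref{finite} do not require connectedness. We have not classified disconnected models, found the best rate in Theorem \ref{qa}(i), or studied the estimators numerically.

\section*{Appendix}

\subsection*{Proof of Theorem \ref{formula}}

The proof uses the following lemma. Its conclusions are classical when the reach is already known to be positive.

\begin{lem}\label{flat}
Let $M$ be a closed $m$-manifold and $\kappa>0$. Suppose that for each $x\in M$ there is an $m$-dimensional subspace $T$ such that
\begin{equation}\label{pinch}
d(y-x,T)\le\kappa\|y-x\|^2\quad\text{for all }y\in M.
\end{equation}
Then $T=\Tan(M,x)$. With $t_0=1/(1100\kappa)$, we have for all $x,y\in M$
\begin{equation}\label{tang}
\|\pi_x-\pi_y\|\le110\kappa\|x-y\|,\qquad d(x+v,M)\le4\kappa\|v\|^2\quad(v\in T_x,\ \|v\|\le t_0).
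\end{equation}
Moreover, $(M-x)\cap\B(0,10t_0)$ is the graph of a $1$-Lipschitz map $f_x$ with values in $T_x^\perp$, defined on a subset of $T_x$ that contains the disc of radius $t_0$.
\end{lem}

\begin{proof}
Cover the Grassmannian by finitely many closed sets of diameter at most $1/4$. For each of them, the points at which \eqref{pinch} holds with some $T$ from that set form a closed subset of $M$. Hence each component of $M$ contains a nonempty open set $W$, of diameter at most $1/(4\kappa)$, on which the subspaces can be taken from a single set of the cover. Choose them in this way on the sets $W$ and arbitrarily elsewhere. For now, $T_x$ denotes the chosen subspace.

Call $q\in M$ \emph{$s$-full} if the image of $M\cap\B(q,2s)$ under $y\mapsto\pi_q(y-q)$ contains the closed disc of radius $s$ in $T_q$. This is the case whenever
\begin{equation}\label{cone}
d(y'-y,T_q)\le\tfrac12\|y'-y\|
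\end{equation}
for all $y,y'\in M\cap\B(q,2s)$. Indeed, the map is then injective. By invariance of domain, the points with $\|y-q\|<2s$ have an open image, which contains $0$. The points with $\|y-q\|=2s$ have images of norm at least $\sqrt3\,s$. So the image is both open and closed in the disc.

Inequality \eqref{cone} holds for $q,y,y'\in W$. Thus each component contains a point that is $s$-full for all small $s$.

Suppose now that $x$ is $t$-full, with $t\le t_0$. For a unit vector $v\in T_x$, there is $p\in M\cap\B(x,2t)$ with $\|p-x-tv\|\le4\kappa t^2$. For $y\in M\cap\B(x,10t)$, apply \eqref{pinch} at $y$ to the points $p$ and $x$. This gives $d(tv,T_y)\le(4+144+100)\kappa t^2$, so
\begin{equation}\label{osc}
\|\pi_x-\pi_y\|\le248\kappa t.
\end{equation}
For $q,y,y'\in M\cap\B(x,10t)$ it follows that
\[
d(y'-y,T_q)\le(20+496)\kappa t\,\|y'-y\|\le\tfrac12\|y'-y\|.
\]
Hence every $q\in M\cap\B(x,t)$ is $s$-full for all $s\le2t$. Repeating this with $q=x$ shows that $x$ is $t_0$-full. By connectedness of the components, every point of $M$ is then $s$-full for all $s\le t_0$.

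Fullness and \eqref{pinch} give the second inequality in \eqref{tang}, and hence $T_x\subset\Tan(M,x)$. Conversely, any subspace satisfying \eqref{pinch} contains $\Tan(M,x)$, so all three are equal. The first inequality in \eqref{tang} follows from \eqref{osc} with $t=\|x-y\|/10$ if $\|x-y\|\le10t_0$, and is trivial otherwise. The graph property follows from fullness and \eqref{cone} with $q=x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{formula}]
(i) Take an independent tuple in $M$. By (R2), $\Tan(M,x)$ spans at most $m$ dimensions. The space $V$ in \eqref{R} therefore contains a unit vector $u$ orthogonal to it. By (R1), $|\ip u{z_i}|\le k_M(x,y_i)\le1/\reach(M)$. Hence $R\ge\reach(M)$.

(ii) By (i), it is enough to show that $\reach(M)\ge\rho$ for every finite $\rho$ with $0<\rho\le\rho_m(M)$. For such $\rho$, by \eqref{R}, every independent tuple in $M$ has a unit vector $u\in V$ with
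\begin{equation}\label{u}
|\ip u{z_i}|\le1/\rho,\qquad0\le i\le m.
\end{equation}
Fix $x\in M$ and a finite set $F\subset M\setminus\{x\}$. We claim that $z_x(F)$ lies within $(m+1)/\rho$ of an $m$-dimensional subspace. We may assume that it spans more than $m$ dimensions. Choose $z_1,\dots,z_m\in z_x(F)$ spanning a parallelepiped of maximal volume $A$, and let $E$ be their span. For $z_0\in z_x(F)\setminus E$, write $z_0,\dots,z_m$ in an orthonormal basis of $V$ beginning with $u$. Expand the determinant along the first row. Each minor is at most $A$ in absolute value, so $A\,d(z_0,E)\le(m+1)A/\rho$. This proves the claim.

By compactness of the Grassmannian, \eqref{pinch} holds with $\kappa=(m+1)/(2\rho)$, and Lemma \ref{flat} applies. It remains to recover the exact constant.

Let $y_0\in M$ with $y_0-x\notin T_x$, and let $e_1,\dots,e_m$ be an orthonormal basis of $T_x$. By \eqref{tang} there are points $y_i=x+te_i+O(t^2)$ in $M$. As $t\to0$, we have $tz_i/2\to e_i$ for $i\ge1$, and $V$ tends to $T_x+\R z_0$. Any limit $u$ of the vectors in \eqref{u} is thus a unit vector of $T_x+\R z_0$ orthogonal to $T_x$. Consequently
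\[
k_M(x,y_0)=d(z_0,T_x)=|\ip u{z_0}|\le1/\rho,
\]
and (R1) finishes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{finite}}

The inequalities $r_0\le\hat r_n\le\tilde r_n$ follow from Theorem \ref{formula}. Rescale so that $r_0=1$, and write $\delta=\delta_n$. Then \eqref{tang} holds with $\kappa=1/2$.

\emph{Tangent spaces.} Fix $x\in\X$. For a unit vector $v\in T_x$, we have $d(x+2\delta v,\X)\le\delta+8\delta^2<2\delta$. By \eqref{inv}, some $y\in\X\setminus\{x\}$ satisfies $\ip v{z_x(y)}>1/(2\delta)$.

Write the chosen vectors as $z_i=s_ie_i+\sum_{j<i}a_{ij}e_j$, with $e_1,\dots,e_m$ orthonormal and $s_i\ge0$. At step $i$ there is a unit vector of $T_x$ orthogonal to $z_1,\dots,z_{i-1}$, so $s_i\ge1/(2\delta)$. The maximality at step $j$ gives $|a_{ij}|\le s_j$. Suppose that $|\ip w{z_i}|\le1$ for $1\le i\le m$. Then the numbers $b_i=s_i|\ip w{e_i}|$ satisfy $b_i\le1+\sum_{j<i}b_j$, so $b_i\le2^{i-1}$. With $\hat\pi$ the projection onto $\hat T_x$, we get
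\begin{equation}\label{alpha}
\|\hat\pi w\|\le\alpha:=2^{m+1}\delta.
\end{equation}
By (R1), this applies to every unit vector $w\perp T_x$. Hence $\|\hat\pi-\pi_x\|\le\alpha$.

\emph{Proof of \eqref{bound}.} Let $y\in\X\setminus\{x\}$ and $z_0=z_x(y)$. If $z_0\notin\hat T_x$, let $w$ attain $R=R(x;y,y_1,\dots,y_m)$ in \eqref{R}. Since $w-\hat\pi w$ is parallel to $z_0-\hat\pi z_0$, \eqref{alpha} gives
\[
R\,d(z_0,\hat T_x)\le|\ip{w-\hat\pi w}{z_0}|+\alpha\|z_0\|\le1+2\alpha\|z_0\|.
\]
As $R\ge\tilde r_n\ge1$ and $\|z_0\|=2/\|x-y\|$, we obtain
\begin{equation}\label{pairs}
k_M(x,y)\le d(z_0,\hat T_x)+\alpha\|z_0\|\le\frac1{\tilde r_n}+\frac{6\alpha}{\|x-y\|}.
\end{equation}
This also holds if $z_0\in\hat T_x$.

Now let $a\ne b\in M$ and $h=\|a-b\|$. If $h<4\delta$, then \eqref{bound} follows from $k_M\le1$. Otherwise take $x,y\in\X$ within $\delta$ of $a$ and $b$, so that $h/2\le\|x-y\|\le h+2\delta$. By \eqref{tang},
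\begin{align*}
d(b-a,T_a)&\le d(y-x,T_x)+d(a-x,T_x)+d(b-y,T_y)+\delta\|\pi_x-\pi_y\|+h\|\pi_a-\pi_x\|\\
&\le d(y-x,T_x)+C\delta h.
\end{align*}
Thus $k_M(a,b)\le k_M(x,y)+C\delta/h$, and \eqref{pairs} gives \eqref{bound}.

\emph{Proof of \eqref{delta}.} By \eqref{inv}, the cell in the definition of $\hat\delta_n$ is
\[
\{v\in\hat T_x:\ip v{z_x(y)}\le1\text{ for all }y\in\X\setminus\{x\}\}.
\]
It is convex and contains $0$. If $v$ belongs to it and $\|v\|\le2\delta$, then
\[
\|v\|=d(x+v,\X)\le\|v-\pi_xv\|+d(x+\pi_xv,M)+\delta\le\delta+C\delta^2<2\delta.
\]
By convexity the cell has no longer vectors, so $\hat\delta_n\le\delta+C\delta^2$.

Conversely, take $p\in M$ and $x\in\X$ with $\|p-x\|=d(p,\X)=\delta$. We may assume $\alpha\le1/2$. Then there is $v\in\hat T_x$ with $\pi_xv=\pi_x(p-x)$ and $\|v\|\le2\delta$. The vector $\nu=v-(p-x)$ is orthogonal to $T_x$, and $\|\nu\|\le2\alpha\delta+\delta^2/2$. By \eqref{inv} and (R1), $\ip v{z_x(y)}\le1+\|\nu\|$ for all $y\in\X\setminus\{x\}$. So $v/(1+\|\nu\|)$ lies in the cell, and its norm is at least $\delta-C\delta^2$. \qed

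\subsection*{Proof of Proposition \ref{arcs}}

Let $r_0=\reach(M)$ and suppose $\delta_n<r_0$. Since $M$ is connected, so is the graph joining sample points at distance at most $2\delta_n$. Hence every edge $ab$ of the minimum spanning tree has length at most $2\delta_n$. By (R3), the subarc from $a$ to $b$ lies in the ball with diameter $[a,b]$. A sample point in the interior of this subarc would be at distance less than $\|a-b\|$ from both $a$ and $b$, contradicting minimality. So the tree is the polygon joining consecutive points of the arc. It follows that $d_n\le d_M$, and $\check r_n\ge r_0$ by (R3).

If $r>r_0$, some pair of points of $M$ violates \eqref{metric}. By continuity, so does some pair $X_i,X_j$. The lengths of the inscribed polygons converge, so $d_n(X_i,X_j)\to d_M(X_i,X_j)$. The right side of \eqref{metric} decreases in $r$, and therefore $\check r_n\le r$ for large $n$. \qed

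\subsection*{Proof of Lemma \ref{inside}}

\emph{Step 1: sliding.} Let $\Gamma$ be a connected $\C^{1,1}$ submanifold without boundary, not necessarily compact. Consider the group of deformations that map $\Gamma$ onto itself. Near any of its points, $\Gamma$ is flat in a $\C^{1,1}$ chart of $\R^d$. In this chart take the flow of $\chi e$, where $\chi$ is a smooth cut-off and $e$ is parallel to $\Gamma$. Such flows carry the point to any nearby point of $\Gamma$ and fix everything outside a small ball.

Hence the orbits of the group are open in the space of $k$-tuples of distinct points of $\Gamma$. If $\dim\Gamma\ge2$, this space is connected, so the action is transitive. If $\dim\Gamma=1$, the same argument applied to the two endpoints shows that the group is transitive on the compact subarcs of $\Gamma$.

\emph{Step 2: arcs.} Near an interior point, a $\C^{1,1}$ manifold is the graph of a map $f$ with $f(0)=0$ and $Df(0)=0$. Let $\chi$ be a cut-off equal to one near the origin. The map $(v,w)\mapsto(v,w-\chi(v/t,w/t)f(v))$ has derivative $I+O(t)$. For small $t$ it is a deformation that flattens a piece of the manifold.

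Every arc can therefore be deformed to contain a segment. By Step 1, applied to a short prolongation of the arc, it can be deformed into that segment. Any two segments differ by a deformation. Thus a model that contains one arc contains all arcs.

\emph{Step 3: proof of (ii).} By Step 2 or by hypothesis, some $N_0\in\M$ is a proper subset of $M$ and is an arc or a closed manifold. Its dimension $k$ is smaller than that of $M$; for a closed manifold this follows from invariance of domain. Take $x\in M$, orthonormal $e_0,\dots,e_k\in T_x$, and points $y_i=x+te_i+O(t^2)$ in $M$. By continuity and homogeneity, $R(x;y_0,\dots,y_k)=O(t)$. Add to $F$ such a tuple with $R<\eps$. By Step 1, a deformation $\phi$ preserving $M$ carries $|F|$ points of $N_0$ onto $F$. Then $F\subset\phi(N_0)\subset M$, and $\reach(\phi(N_0))<\eps$ by Theorem \ref{formula}(i).

\emph{Step 4: proof of (i) for a closed curve.} Remove from $M$ an open subarc of length $t$ around any point $x$. The remaining arc $N$ belongs to $\M$ by Step 2. For small $t$, its endpoints satisfy $d_N(a,b)>\frac\pi2\|a-b\|$. So \eqref{metric} forces $\reach(N)\le\|a-b\|/2\le t/2$.

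\emph{Step 5: proof of (i) in the remaining case.} We push a narrow dent into $M$. By (R4), $m=\dim M\ge2$, and we have $K$, $O$ and $\Psi$ as described there. The relative boundary of $K$ has infinitely many points in $O$. Take any of them as the origin, and put $x=\Psi(0)$.

By convexity, there are a unit vector $e\in\R^m$ and $c\in(0,1)$ such that, for all small $t$, $K$ contains the $m$-dimensional ball with centre $te$ and radius $ct$. There is also a unit vector $\ell\in\R^m$ with $\ip\ell\cdot\ge0$ on $K$, and necessarily $\ip\ell e\ge c$. Write points of $\R^d$ as $se+w$ with $w\perp e$, and let
\[
Z=\{se+w:|s|\le3t,\ \|w\|\le ct/2\}.
\]
For small $t$ we have $Z\subset O$, and every $se+w\in K\cap Z$ satisfies
\begin{equation}\label{cyl}
s\ge-t/2\qquad\text{and}\qquad3te+w\in K.
\end{equation}
Let $\chi\ge0$ be smooth, supported in the interior of $Z$, and equal to one where $|s|\le2t$ and $\|w\|\le ct/4$. Let $\psi$ be the flow of $\chi e$ at time $2t$. By \eqref{cyl} and convexity, $\psi(K)\subset K$. Also, $\psi$ carries $\B(-te,ct/4)$, which misses $K$ by \eqref{cyl}, onto $\B(te,ct/4)$. So $\psi(K)$ misses the latter ball.

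Extend $\Psi\psi\Psi^{-1}$ by the identity to a deformation $\phi$, and put $N=\phi(M)$. Then $M\setminus\Psi(Z)\subset N\subset M$, and $d(\Psi(te),N)\ge c't$ with $c'>0$ independent of $t$. Since $m\ge2$, there is a unit vector $e'\in\R^m$ orthogonal to $e$. The two points $\Psi(te\pm cte')$ belong to $N$ and are at distance $O(t)$ from each other. Their midpoint is within $O(t^2)$ of $\Psi(te)$. The midpoint inequality in (R3) gives $\reach(N)=O(t)$, and it remains to take $t$ small. \qed

\subsection*{Proof of sufficiency in Theorems \ref{main} and \ref{dens}}

In view of Corollary \ref{univ} and Proposition \ref{arcs}, it is enough to find a statistic that is almost surely equal to $m=\dim M$ for large $n$. Under (c) or (c$'$), the dimension determines which of the two estimators applies.

We need a compactness property of a standard kind; compare \cite{ksv}.

\begin{lem}\label{compact}
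Let $N_i$ be connected closed $k$-manifolds with reach at least $r>0$, converging to a compact set $N$ in the Hausdorff metric. Then $N$ is a connected closed $k$-manifold with reach at least $r$. For large $i$, it is the image of $N_i$ under a deformation.
\end{lem}

\begin{proof}
By Lemma \ref{flat}, near each point $N_i$ is a graph over a disc of fixed radius, of a map with uniformly Lipschitz derivative. The Arzel\`a--Ascoli theorem and (R2) give the first assertion. They also show that $N$ is covered by finitely many open sets $U_l$, each relatively compact in a box in which $N$ is the graph of a map $f_l$ and $N_i$ is the graph of a map $f_{l,i}$, with $f_{l,i}\to f_l$ in $\C^1$.

Let $\chi_1$ be a smooth cut-off supported in the first box and equal to one near $\overline{U_1}$. The map
\[
(v,w)\mapsto\big(v,\ w+\chi_1(v,w)(f_1-f_{1,i})(v)\big)
\]
is $\C^{1,1}$ and tends to the identity in $\C^1$, so it is a deformation for large $i$. It fixes $N_i\cap N$ pointwise. The image of $N_i$ contains $N\cap U_1$ and still converges to $N$ in $\C^1$. Repeat the construction with this image in the second box, and so on. The final image contains $N$, and equals $N$ by invariance of domain and connectedness.
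\end{proof}

\emph{Condition (c).} We may assume that all members are closed manifolds. Let $\K_{j,k}$ be the family of $k$-dimensional members that lie in $\B(0,j)$ and have reach at least $1/j$. By Lemma \ref{compact} and the invariance of $\M$, it is compact in the Hausdorff metric. Enumerate the pairs $(j,k)$, and select the first one for which some member of $\K_{j,k}$ contains $\X$. This selection is Borel, since each such condition on the sample is closed.

The position of the selected pair is nondecreasing in $n$. It is bounded, because $M$ belongs to one of the families. So the pair is eventually a constant $(j,k)$. By compactness, a single $N\in\K_{j,k}$ contains the whole sequence, and hence almost surely contains $M$. By (c), $N=M$, so $k=m$.

\emph{Condition (c$'$).} Let $\hat m_n$ be the least $k\ge1$ with $\rho_k(\X)\ge1/\log n$. By Theorem \ref{formula}(i), $\hat m_n\le m$ for large $n$. Let $1\le k<m$. Take a Lebesgue point $x$ at which the density is positive, and orthonormal $e_0,\dots,e_k\in T_x$. By continuity and homogeneity, there are $\eta,C>0$ such that $R\le Ct$ for all tuples taken from the balls
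\[
\B(x,\eta t),\quad\B(x+te_0,\eta t),\quad\dots,\quad\B(x+te_k,\eta t).
\]
For small $t$, each ball has probability at least a constant times $t^m$. Take $t=n^{-1/(2m)}$. By the Borel--Cantelli lemma, almost surely all the balls meet $\X$ for large $n$. Then $\rho_k(\X)\le Cn^{-1/(2m)}<1/\log n$. Hence $\hat m_n=m$ for large $n$. \qed

\subsection*{Proof of Theorem \ref{slow}}

Let $\mathbb S$ be the unit sphere of $\R^{m+1}\subset\R^d$. For $h\in\C^2(\mathbb S)$, let $\|h\|_{\C^2}$ be the sum of the uniform norms of $h$, $\nabla h$ and $\nabla^2h$. Put $A_h=\nabla^2h+hI$, and let $\lambda(h)$ be the minimum over $\mathbb S$ of its least eigenvalue. Then $|\lambda(h)-\lambda(h')|\le\|h-h'\|_{\C^2}$.

We use classical facts on convex bodies; see \cite[Sections 2.5 and 3.2]{sch}. If $\|h-1\|_{\C^2}\le1/2$, then $h$ is the support function of a convex body $K_h\subset\R^{m+1}$ with $\C^2$ boundary $S_h$. This boundary is parametrized by $\xi\mapsto h(\xi)\xi+\nabla h(\xi)$, with differential $A_h$, and the eigenvalues of $A_h$ are its radii of curvature. By Blaschke's rolling theorem,
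\[
\reach(S_h)=\lambda(h).
\]
For $p\in\mathbb S$ and $u(\xi)=g(s)$, where $s=\ip\xi p$, we have
\begin{equation}\label{ridge}
\nabla^2u=g''(s)\,\nabla s\otimes\nabla s-sg'(s)I,\qquad A_u(p)=(g(1)-g'(1))I.
\end{equation}
Fix a smooth $g_0$ supported in $[-1,1]$, with $g_0(0)=0$ and $g_0'(0)=1$. For $0<t\le1$, let $u_{p,t}$ correspond to $g(s)=t^2g_0((s-1)/t^2)$. It is supported in a cap of radius $O(t)$, on which $\|\nabla s\|^2=1-s^2\le2t^2$. Hence $\|u_{p,t}\|_{\C^2}\le C_0$ for a constant $C_0$, and $A_{u_{p,t}}(p)=-I$.

Put $\eps_k=2^{-k-1}/C_0$ and $h_1=1$. Given the smooth function $h_k$, let $P_k$ be uniform on $S_{h_k}$. By consistency, there is $n_k>n_{k-1}$ with
\[
k\beta_{n_k}<\eps_k/2,\qquad P_k^{n_k}\big(\tau_{n_k}\ge\lambda(h_k)-\eps_k/2\big)\ge1-1/k.
\]
Let $p_k$ be a point where $\lambda(h_k)$ is attained, and put $h_{k+1}=h_k+\eps_ku_{p_k,t}$. For every $t$ we have $\lambda(h_{k+1})\le\lambda(h_k)-\eps_k$. The two manifolds differ on sets of volume $O(t^m)$, so we can choose $t$ such that $\|P_{k+1}-P_k\|_{TV}\le2^{-k}/n_k$.

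The functions $h_k$ converge in $\C^2$ to some $h$, and $\lambda(h)\le\lambda(h_k)-\eps_k$ for all $k$. The measures $P_k$ converge weakly to the uniform distribution $P$ on $S_h$. They are Cauchy in total variation, so $\|P-P_k\|_{TV}\le2^{1-k}/n_k$. Therefore
\[
P^{n_k}\big(\tau_{n_k}-\lambda(h)>k\beta_{n_k}\big)\ge1-1/k-2^{1-k}.
\]
For domains, take $m=d-1$ and replace $S_h$ by $\B(0,3)\setminus\operatorname{int}K_h$. This set has the same reach, and its uniform distribution depends continuously on $h$ in total variation when $h$ varies in the uniform norm. The same construction applies. \qed

\subsection*{Proof of Theorem \ref{qa}}

(i) Let $\K_j$ be the family of connected closed $m$-manifolds $N\subset\B(0,j)$, with reach at least $1/j$, whose graph maps from Lemma \ref{flat} are smooth and satisfy
\[
\|D^kf_x(v)\|\le j^kk!\,L_k\qquad\big(x\in N,\ \|v\|<1/(550j),\ k\ge1\big).
\]
These families increase with $j$, and their members are of class $\C^L$. Every connected closed $m$-manifold of class $\C^L$ belongs to one of them. This follows from compactness, because $(x,v)\mapsto f_x(v)$ is of class $\C^L$ near $v=0$ by the implicit function theorem.

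By Lemma \ref{compact} and the Arzel\`a--Ascoli theorem, $\K_j$ is compact, and convergence in it implies $\C^\infty$ convergence of local graphs. In particular, the volume measures converge weakly. The reach is continuous on $\K_j$. Indeed, it is upper semicontinuous by (R2). If $N_i\to N$ and $a_i\ne b_i\in N_i$, then every limit point of $k_{N_i}(a_i,b_i)$ is either a value $k_N(a,b)$ or a value $\|D^2f_a(0)[v,v]\|$ with $\|v\|=1$. Both are at most $1/\reach(N)$, which gives lower semicontinuity.

Two members $M,N$ of $\K_j$ are equal if $\mathcal H^m(M\cap N)>0$, where $\mathcal H^m$ denotes $m$-dimensional volume. At a density point of $M\cap N$ the tangent spaces agree. The difference of the two graph maps vanishes on a set of density one at the origin, so its Taylor series is zero. The set of points of contact of infinite order is thus nonempty. It is closed, and it is open by quasianalyticity, so $M=N$.

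Define
\[
\omega_j(\eps)=\sup\big\{|\reach(N)-\reach(M)|:M,N\in\K_j,\ \mathcal H^m(M\cap B(N,\eps))\ge1/j\big\},
\]
with $\sup\emptyset=0$. Then $\omega_j(\eps)\to0$ as $\eps\to0$. To see this, take pairs $(M_i,N_i)$ admissible for $\eps_i\to0$, and pass to a limit $(M,N)$. Weak convergence gives $\mathcal H^m(M\cap B(N,\eps))\ge1/j$ for every $\eps>0$. Hence $M=N$, and the difference of the reaches tends to zero. By a diagonal argument, choose $\beta_n\to0$ such that, for each $j$, $\omega_j(1/\log n)\le\beta_n$ for all large $n$.

Take the first $j$ for which some member of $\K_j$ contains $\X$, and let $\tau_n$ be the largest reach of such a member. Put $\tau_n=0$ if there is no such $j$. By compactness, $\tau_n$ is Borel.

Let $P\in\mathcal P_L$ have support $M$. By absolute continuity, we can fix $j$ such that $M\in\K_j$ and every subset of $M$ with probability at least $1/2$ has volume at least $1/j$. Partition $M$ into $J_n=O((\log n)^d)$ cells of diameter at most $1/\log n$. All the cells of probability at least $1/(2J_n)$ meet $\X$, except on an event of probability at most $J_ne^{-n/(2J_n)}$. This bound is summable, so almost surely $P(B(\X,1/\log n))\ge1/2$ for large $n$. The manifold $N$ that defines $\tau_n$ belongs to $\K_j$ and contains $\X$. Hence, for large $n$,
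\[
|\tau_n-\reach(M)|\le\omega_j(1/\log n)\le\beta_n.
\]

(ii) By \cite[Theorem 1.3.5]{hor}, if $a_0\ge a_1\ge\dots>0$ have a finite sum $a$, there is a smooth $g$ supported in $[0,a]$ with $\int g=1$ and $|g^{(i)}|\le2^i/(a_0\cdots a_i)$. Take $a_0=\eta$ and $a_i=\min\{\eta,2L_{i-1}/(iL_i)\}$. Then $a\to0$ as $\eta\to0$, and $|g^{(i)}|\le C_\eta\,i!\,L_i$ for all $i$. After a translation and possibly a change of sign, $g(1)<g'(1)$.

We keep the notation of the previous proof. We construct functions $h_k$, decreasing open caps $D_k\subset\mathbb S$ and distributions $P_k$, such that $\lambda(h_k)$ is attained at the centre $p_k$ of $D_k$. Let $U_k$ denote the uniform distribution on the part of $S_{h_k}$ parametrized by $\mathbb S\setminus D_k$. Start with $h_1=1$, a cap $D_1$ of radius one, and $P_1=U_1$.

At stage $k$, choose $u_k=g_k(\ip\cdot{p_k})$, with $g_k$ a small positive multiple of a function as above, so that $u_k$ is supported in $D_k$ and
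\[
|g_k^{(i)}|\le2^{-k}i!\,L_i\quad\text{for all }i,\qquad\|u_k\|_{\C^2}\le2^{-k-2}\min(1,\gamma_1,\dots,\gamma_{k-1}).
\]
Here $\gamma_k=\lambda(h_k)-\lambda(h_k+u_k)$, which is positive by \eqref{ridge}. Choose $n_k>n_{k-1}$ with $k\beta_{n_k}\le\gamma_k/4$. For at least one choice of $h_{k+1}\in\{h_k,h_k+u_k\}$,
\[
P_k^{n_k}\big(|\tau_{n_k}-\lambda(h_{k+1})|\ge\gamma_k/2\big)\ge1/2.
\]
Make that choice. In either case $\lambda(h_{k+1})$ is attained at a point $p_{k+1}\in D_k$. Take a cap $D_{k+1}\subset D_k$ centred there, of radius at most $2^{-k}$. Put $P_{k+1}=(1-\eta_k)P_k+\eta_kU_{k+1}$, where $\eta_k=2^{-k}/n_k$.

The limit $h$ of the $h_k$ is of class $\C^L$, and so is $S_h$. Moreover, $|\lambda(h)-\lambda(h_{k+1})|\le\gamma_k/4$. Outside $D_k$, the functions $h$ and $h_k$ agree together with their gradients. So each $U_k$ is carried by $S_h$, and their supports cover $S_h$ except for at most one point. The limit $P$ of the $P_k$ is a mixture of the $U_k$ with positive weights. Thus $P\in\mathcal P_L$, its support is $S_h$, and $\|P-P_k\|_{TV}\le2^{1-k}/n_k$. We conclude that
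\[
P^{n_k}\big(|\tau_{n_k}-\reach(S_h)|\ge k\beta_{n_k}\big)\ge\tfrac12-2^{1-k},
\]
so the error is not $O_P(\beta_n)$. \qed

\end{document}
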